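\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Truthful FPT Approximation Schemes for\\ Maximizing Separable Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

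\begin{document}
\maketitle

\begin{abstract}
We study truthful mechanisms with payments that select at most $K$ out of $m$ items, so as to maximize the sum of the agents' private non-decreasing submodular valuations. Suppose that the valuations are $p$-superseparable and remain so after conditioning on any set of items, as happens when each agent cares about at most $p$ items. We give a deterministic truthful $(1-\eps)$-approximation that runs in time $f(K,p)\cdot n^2m^{1/\eps+O(1)}$ for $n$ agents. In the value oracle model this exponent is optimal up to an additive constant, even among universally truthful mechanisms. If the valuations are only $p$-superseparable, no such mechanism achieves a constant ratio with FPT many queries. Truthfulness in expectation avoids both barriers. We show that every deterministic efficient FPT approximation scheme for selecting exactly $K$ items that tolerates one extra additive agent yields an efficient scheme that is truthful in expectation. The resulting mechanism runs in expected FPT time and selects nothing with probability at most $\eps$.
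\end{abstract}

\section{Introduction}

We study the selection of items on behalf of agents who may misreport their preferences. There is a set $X$ of $m$ items, and each of $n$ agents has a private, non-decreasing and submodular valuation $v_i\colon 2^X\to\reals_{\ge0}$. The goal is to choose a set $S$ of at most $K$ items with the highest welfare $v(S)=\sum_i v_i(S)$. In mechanism design this is known as the combinatorial public project problem~\cite{PSS}. It includes committee elections, facility location and \textsc{MaxCover}.

When the valuations are known, the greedy algorithm achieves the ratio $1-1/e$~\cite{NWF}. Under Gap-ETH this cannot be improved even in fixed parameter tractable (FPT) time for the parameter $K$~\cite{Manurangsi}. Skowron~\cite{Skowron}, generalizing results on covering problems~\cite{Marx,SF}, found a property that removes the barrier: $p$-superseparable functions admit an FPT approximation scheme for the parameter $(K,p)$. His main application is item selection for agents who approve few items each. Parallel algorithms for these functions are now known~\cite{CGW}. So are FPT approximation schemes for covering problems under matroid constraints~\cite{Sellier}, for biclique-free instances~\cite{Jain,Gupta}, and for set systems of bounded VC-dimension~\cite{BKL,Kundu}. All these algorithms take the preferences as given.

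This is a serious assumption, because public projects are the standard example of a conflict between approximation and incentives. Papadimitriou, Schapira and Singer~\cite{PSS} showed that efficient deterministic truthful mechanisms cannot achieve a ratio much better than $1/\sqrt m$. Buchfuhrer, Schapira and Singer~\cite{BSS} proved similar bounds for mechanisms that optimize over a fixed range of outcomes, already for very simple valuations. In the value oracle model, Dobzinski~\cite{Dobzinski} extended the barrier to universally truthful mechanisms, and Dughmi and Vondr\'ak~\cite{DV} proved a polynomial bound for mechanisms that are truthful in expectation. The main positive result is due to Dughmi~\cite{Dughmi}: a $(1-1/e)$-approximation that is truthful in expectation for sums of matroid rank functions, which include coverage functions.

We ask whether the guarantee $1-\eps$ for separable functions survives when the agents are strategic, and we answer this question for each of the three standard notions of truthfulness. To the best of our knowledge, no truthful FPT approximation scheme was known for these functions, even for weighted coverage with frequency two.

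Our main result is a \emph{deterministic} truthful scheme (Theorem~\ref{thm:det}). It applies to \emph{hereditarily} $p$-superseparable valuations, which stay $p$-superseparable after any set of items has been selected. For example, each agent may have an arbitrary non-decreasing submodular valuation on a private set of $p$ items. The running time is $(pK)^{O(K^3)}n^2m^{1/\eps+O(1)}$. We obtain it by constructing one family of sets of size at most $K$, independent of the valuations, that contains \emph{every} set of at most $\lceil(1-\eps)K\rceil$ items, and over which all these functions can be maximized \emph{exactly} in this time.

We prove two lower bounds that match this result. They concern universally truthful mechanisms, deterministic ones included, that make at most $f(K)\,m^c$ value queries. For hereditarily $2$-superseparable valuations, the ratio $1-\eps$ requires $c\ge1/\eps-1$ (Theorem~\ref{thm:exponent}). The optimal exponent is therefore $1/\eps\pm O(1)$, whereas the exponent $1$ suffices without incentives. For valuations that are only $2$-superseparable, the ratio is at most $(c+1)/K$ (Theorem~\ref{thm:plain}), so heredity cannot be dropped.

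Both barriers disappear if the agents maximize expected utility. This follows from a black-box reduction that uses neither submodularity nor separability (Theorem~\ref{thm:blackbox}). Consider any feasible family of $K$-element sets, together with the option of selecting nothing. Suppose that a deterministic algorithm approximately maximizes the welfare plus any non-negative additive function. We obtain a $(1-\eps)$-approximation that is truthful in expectation by calling this algorithm an expected polynomial number of times, with accuracy $\Theta(\eps/K^3)$. This accuracy does not depend on $m$, which is why the reduction applies to efficient FPT schemes, including Skowron's. It also extends the theorem of Dughmi and Roughgarden~\cite{DR}, which turns an FPTAS for a linear packing problem into a truthful FPTAS.

Several of our ideas have precedents. Exact optimization over a restricted range gives a truthful PTAS for certain multi-unit auctions~\cite{DN}. The fact that one extra item can pay for an approximation error is used in~\cite{Jain}. Our lower bounds follow the menu method of Dobzinski~\cite{Dobzinski}. Our randomized mechanism combines outcomes that are cancelled with a small probability~\cite{DD} with the perturbation approach of~\cite{DR} and an isolation argument in the spirit of~\cite{MVV,BV}.

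\section{Notation and Definitions}\label{sec:prelims}

Throughout, $m=|X|\ge2$, $1\le K\le m$, $p\ge1$ and $0<\eps<1$. A \emph{valuation} is a function $v\colon2^X\to\reals_{\ge0}$ with $v(\emptyset)=0$. We write $v(A\mid H)=v(A\cup H)-v(H)$, and we omit the braces around singletons. A valuation is non-decreasing if $v(x\mid H)\ge0$ for all $x$ and $H$. Such a valuation is submodular if $v(x\mid H)$ does not increase when $H$ grows. We count a value query, an arithmetic operation on reals, and a toss of a biased coin as one step each.

\begin{definition}[Separability]\label{def:sep}
A non-decreasing submodular valuation $v$ is:
\begin{enumerate}
\item \emph{$p$-superseparable}~\cite{Skowron}, if for each $S\subseteq X$:
\begin{align}\label{eq:sep}
\sum_{x\in X}\big(v(x)-v(x\mid S)\big)\le p\cdot v(S);
\end{align}
\item \emph{hereditarily $p$-superseparable}, if $v(\cdot\mid H)$ is $p$-superseparable for each $H\subseteq X$.
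\end{enumerate}
\end{definition}

Both classes are closed under non-negative linear combinations, and both contain the additive valuations. The second property is equivalent to the condition that for all $t\in X$ and $H\subseteq X$:
\begin{align}\label{eq:her}
\sum_{x\in X}\big(v(t\mid H)-v(t\mid H\cup x)\big)\le p\cdot v(t\mid H).
\end{align}
Indeed, each summand equals $v(x\mid H)-v(x\mid H\cup t)$, so~\eqref{eq:her} is~\eqref{eq:sep} for the function $v(\cdot\mid H)$ and $S=\{t\}$. A general set $S$ is handled by adding its items one at a time and summing the inequalities.

\begin{example}\label{ex:junta}
Suppose that a non-decreasing submodular valuation depends only on a set of at most $p$ items. Then at most $p$ summands in~\eqref{eq:her} are non-zero, and each is at most $v(t\mid H)$. Thus every sum of such valuations is hereditarily $p$-superseparable.
\end{example}

\begin{problem}[\textsc{PublicProject}]
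Given $X$, $K$, and value oracles for $v_1,\dots,v_n$, find $S\subseteq X$ with $|S|\le K$ that maximizes $v(S)=\sum_iv_i(S)$. We denote the optimal value by $\OPT$.
\end{problem}

A \emph{mechanism} receives reported valuations from a publicly known class, selects a set $S$, and charges payments. The utility of agent $i$ is $v_i(S)$ minus her payment. The mechanism has \emph{ratio} $\alpha$ if its expected welfare on truthful reports is always at least $\alpha\,\OPT$.

\begin{definition}[Truthfulness]
A deterministic mechanism is \emph{truthful} if each agent maximizes her utility by reporting her true valuation, whatever the others report. A randomized mechanism is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms. It is \emph{truthful in expectation} if the true report always maximizes the expected utility.
\end{definition}

A mechanism is \emph{individually rational} if a truthful agent never gets negative utility. An \emph{FPT approximation scheme} achieves the ratio $1-\eps$ for every fixed $\eps$, in time bounded by a computable function of the parameters times a polynomial in $n$ and $m$. It is \emph{efficient} if the degree of this polynomial does not depend on $\eps$.

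Both of our mechanisms use the standard VCG payments over a restricted range~\cite{NR,DD}. We write $v_{-i}=v-v_i$.

\begin{lemma}\label{lem:vcg}
Fix, independently of the reports, a non-empty family $\calR$ of sets and numbers $q(S)\in(0,1]$ for $S\in\calR$. Let $S^*$ maximize $q(S)v(S)$ over $\calR$ for the reported valuations, and let
\[
\pi_i=\max_{S\in\calR}q(S)v_{-i}(S)-q(S^*)v_{-i}(S^*).
\]
With probability $q(S^*)$ select $S^*$ and charge each agent $i$ the amount $\pi_i/q(S^*)$. Otherwise select nothing and charge nothing. This mechanism is truthful in expectation and individually rational, and its payments are non-negative. If $q\equiv1$, it is deterministic and truthful.
\end{lemma}
\begin{proof}
Let $\bar v_i$ be the true valuation of agent $i$. Her expected utility is $q(S^*)(\bar v_i+v_{-i})(S^*)$ minus a term that does not depend on her report. The true report maximizes this expression. Further, the optimality of $S^*$ gives $0\le\pi_i\le q(S^*)v_i(S^*)$.
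\end{proof}

\section{Mechanisms for Maximizing $p$-separable Submodular Functions}\label{sec:mechanisms}

We first present the deterministic scheme, and then the randomized reduction.

\subsection{A Deterministic Mechanism}

If $K<1/\eps$, we apply Lemma~\ref{lem:vcg} to all sets of size at most $K$, of which there are $O(m^{1/\eps})$. From now on we assume that $K\ge1/\eps$.

Let $R=\lceil m^{1/K}\rceil$. We name the items, in a fixed way, by distinct words of length $K$ over an alphabet of $R$ letters. The prefixes of these words are the \emph{nodes} of a tree. Its root is the empty word, its leaves are the items, and each node has at most $R$ children. Let $X_u$ be the set of items with prefix $u$, and let $N(S)$ be the set of non-empty prefixes of the items of $S$. We define:
\[
\cost(S)=|S|+\frac{\eps}{K}|N(S)|,\qquad
\beta=(1+\eps)\lceil(1-\eps)K\rceil,\qquad
\calR=\{S\subseteq X:\cost(S)\le\beta\}.
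\]
The cost is non-decreasing and subadditive, and $|S|\le\cost(S)\le(1+\eps)|S|$.

\begin{lemma}\label{lem:range}
We have $\beta<K+1$, so each set in $\calR$ has at most $K$ items. For each non-decreasing submodular valuation $v$, we have $\max_{S\in\calR}v(S)\ge(1-\eps)\OPT$.
\end{lemma}
\begin{proof}
First, $\beta<(1+\eps)((1-\eps)K+1)=K+1+\eps-\eps^2K\le K+1$. Second, $\calR$ contains all sets of size at most $K'=\lceil(1-\eps)K\rceil$. By submodularity, an optimal solution has a subset of at most $K'$ items with value at least $(K'/K)\OPT$.
\end{proof}

The idea behind $\calR$ is as follows. Exact maximization is difficult when very many solutions are nearly tied. The cost gives a discount to items with a common prefix, and a separable valuation cannot cancel this discount, because each item interacts strongly with only a few others. If a solution has too many nearly tied alternatives, we can pick parts of them with common prefixes and save enough to buy one more item. Such a solution is therefore not optimal.

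We fix the following constants:
\[
\delta=\frac1{8K^3},\qquad M=K\big\lceil(2p/\delta)^K\big\rceil,\qquad \Gamma=\frac K\eps+5K.
\]
The next lemma is the only place where we use separability.

\begin{lemma}\label{lem:blockers}
Let $v$ be hereditarily $p$-superseparable, let $H\subseteq X$, and let $g=v(\cdot\mid H)$. Let $|T|\le K$, and let $Q_1,\dots,Q_M$ be pairwise disjoint sets of at most $K$ items each. Then for some $i$:
\[
g(T\cup Q_i)\ge(1-\delta)g(T)+g(Q_i).
\]
\end{lemma}
\begin{proof}
Order $T$ arbitrarily. Fix $t\in T$, let $T_{<t}$ be the set of its predecessors, and define the non-increasing function $\phi(A)=v(t\mid H\cup T_{<t}\cup A)$. We say that $Q_i$ \emph{blocks} $t$ if $\phi(Q_i)<(1-\delta)\phi(\emptyset)$.

Let $A_s$ contain each item independently with probability $s<1$, and let $\psi(s)=\E\,\phi(A_s)$. By~\eqref{eq:her}:
\[
\psi'(s)=-\frac1{1-s}\,\E\sum_{x\in X}\big(\phi(A_s)-\phi(A_s\cup x)\big)\ge-\frac{p}{1-s}\,\psi(s).
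\]
Hence $\psi(s)\ge(1-s)^p\phi(\emptyset)$. For $s=\delta/(2p)$ this gives $\psi(s)\ge(1-\delta/2)\phi(\emptyset)$.

Suppose that at least $s^{-K}$ of the sets block $t$; in particular $\phi(\emptyset)>0$. As they are disjoint, $A_s$ contains one of them with probability at least $1-1/e>1/2$. Then $\psi(s)<(1-\delta/2)\phi(\emptyset)$, a contradiction. Thus fewer than $M$ of the sets block any item of $T$. For a set $Q_i$ that blocks none, summing over $t\in T$ gives $g(T\mid Q_i)\ge(1-\delta)g(T)$.
\end{proof}

Algorithm~\ref{alg:det} has two stages. The first one guesses the most valuable items of an optimal solution. Let $\Top(H)$ consist of the $M$ items $x\notin H$ with the highest values $v(x\mid H)$, with ties broken in a fixed order, or of all items outside $H$ if there are fewer than $M$. Let $\calH$ be the smallest family that contains $\emptyset$ and that contains $H\cup x$ whenever $H\in\calH$, $|H|<K$ and $x\in\Top(H)$. We have $|\calH|\le(M+1)^K$.

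The second stage is run for each $H\in\calH$. Let $g=v(\cdot\mid H)$ and $Y=X\setminus(H\cup\Top(H))$. Going from the leaves to the root, we build for each node $u$ a list $\calL(u)$ of non-empty subsets of $Y\cap X_u$, called \emph{pieces}. Each piece on a list comes with a subset, called its \emph{head}, and with an integer \emph{count}. For a leaf $x\in Y$, the only piece is $\{x\}$, with head $\{x\}$ and count $0$. The other leaves have empty lists. An internal node $u$ is processed in three steps.
\begin{enumerate}
\item Let $w$ be a child of $u$, and let $P\in\calL(w)$ have head $A$. The \emph{signature} of $(w,P)$ is the pair consisting of $|A|$ and the number of nodes of $N(A)$ in the subtree rooted at $w$.
\item The pair $(w,P)$ is \emph{crowded} if $w\notin N(H)$ and at least $M$ children of $u$ have on their lists a piece with the same signature whose head $A'$ satisfies $g(A')\ge g(A)$.
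\item Consider a union $P=P_1\cup\dots\cup P_j$ of pieces from the lists of distinct children $w_1,\dots,w_j$. Its head is the union of the heads of those $P_i$ for which $(w_i,P_i)$ is not crowded. Its count is the sum of the counts of all $P_i$, plus the number of crowded pairs $(w_i,P_i)$. We put $P$ in $\calL(u)$ if $|P|\le K$ and its count is at most $\Gamma$.
\end{enumerate}
For such a union $P$, call a node $w\in N(P)$ strictly below $u$ crowded if $(w,P\cap X_w)$ is crowded. Then the count of $P$ is the number of its crowded nodes. Its head, which may be empty, consists of the items of $P$ that have no crowded prefix.

\begin{algorithm}[t]
\small
\KwIn{$X$, $K$, $p$, $\eps$ with $K\ge1/\eps$, and a hereditarily $p$-superseparable valuation $v$.}
\ForEach{$H\in\calH$}{
  compute the lists $\calL(u)$ for $H$, from the leaves to the root\;
  record $H$, and record $H\cup P$ for each piece $P$ on the list of the root\;
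}
\Return{a recorded set in $\calR$ with the highest value of $v$}\;
\caption{Exact maximization over the range $\calR$.}
\label{alg:det}
\end{algorithm}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:det} runs in time $(pK)^{O(K^3)}m^{1/\eps+O(1)}$.
\end{lemma}
\begin{proof}
There are at most $\sigma=(K+1)(K^2+1)$ signatures. Fix a node and a signature. We claim that at most $M+K$ children $w$ of this node occur in an uncrowded pair with this signature. At most $K$ children lie in $N(H)$. Among the uncrowded pairs of the remaining children, take one whose head has the lowest value. Each of these children is counted in Step~2 for this pair, so there are fewer than $M$ of them.

A piece $P\in\calL(u)$ is determined by the ordered tree formed by the paths from $u$ to $P$, together with a label for each node below $u$ that identifies it among the children of its parent. This tree has at most $K^2$ edges, so it has at most $4^{K^2}$ possible shapes. There are at most $2^{K^2}$ ways to mark its crowded nodes. An uncrowded node has at most $\sigma(M+K)$ possible labels. A crowded node has at most $R$, and there are at most $\Gamma$ crowded nodes. Since $R\le2m^{1/K}$ and $\Gamma\le K^2+5K$:
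\[
|\calL(u)|\le\big(8\sigma(M+K)\big)^{K^2}R^{\Gamma}\le(pK)^{O(K^3)}m^{1/\eps+5}.
\]

It remains to build the lists in polynomial time per piece. To find the crowded pairs, we compute the best head value of each child for each signature. To generate $\calL(u)$, we group the pieces of each child by their size and their contribution to the count. We extend a union only by pieces of later children, taken from groups that keep both conditions of Step~3 satisfied. Each such extension gives a new member of $\calL(u)$. The claim follows, as there are at most $Km+1$ nodes and at most $(M+1)^K$ sets $H$.
\end{proof}

\begin{lemma}\label{lem:exact}
If $v$ is hereditarily $p$-superseparable, then Algorithm~\ref{alg:det} returns a set that maximizes $v$ over $\calR$.
\end{lemma}
\begin{proof}
Let $S^*$ maximize $v$ over $\calR$. Start with $H=\emptyset$ and, as long as $\Top(H)$ contains an item of $S^*$, add such an item to $H$. We obtain $H\in\calH$ with $H\subseteq S^*$ and $P^*=S^*\setminus H\subseteq Y$. If $v(H)=v(S^*)$, we are done, since $H$ is recorded and lies in $\calR$. Otherwise $Y$ contains an item of positive value under $g$. Then $|\Top(H)|=M$, and the number $\tau=\min_{x\in\Top(H)}g(x)$ is positive and satisfies $g(x)\le\tau$ for all $x\in Y$.

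We will show that $P^*\cap X_u\in\calL(u)$ whenever this set is non-empty. For the root, this means that $S^*$ is recorded. Suppose otherwise, and let $u$ be a lowest node where the claim fails. The claim holds below $u$, so $P^*\cap X_u$ was rejected in Step~3 because of its count. Thus its set $W$ of crowded nodes satisfies $|W|>\Gamma$. We use $W$ to construct a set in $\calR$ that is better than $S^*$.

\emph{An upper bound on the value of $S^*$.}
Assign each node of $N(S^*)$, and in particular each item of $S^*$, to its longest prefix in $W$, if it has one. The set $A_w$ of items assigned to $w\in W$ is the head of the piece $P^*\cap X_w\in\calL(w)$. Let $A_0$ be the set of unassigned items. No node of $N(A_0)$ is assigned. Also $H\subseteq A_0$, because $W\cap N(H)=\emptyset$. Let
\[
c_w=|A_w|+\frac\eps K\cdot\big(\text{the number of nodes of $N(A_w)$ in the subtree rooted at $w$}\big).
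\]
All the nodes counted in $c_w$ are assigned to $w$. If $A_w$ is empty, then $c_w=0$, but the node $w$ itself still contributes $\eps/K$ to the cost of $S^*$. The sets $A_w$ are disjoint, so more than $\Gamma-K$ of them are empty. With $B=\beta-\cost(A_0)$ we get:
\begin{align}\label{eq:waste}
B\ge\cost(S^*)-\cost(A_0)>\sum_{w\in W}c_w+\frac\eps K(\Gamma-K)=\sum_{w\in W}c_w+1+4\eps.
\end{align}
Let $\rho>0$ be the largest of $\tau/(1+\eps)$ and the ratios $g(A_w)/c_w$ for $A_w\neq\emptyset$. By the subadditivity of $g$ and by~\eqref{eq:waste}:
\begin{align}\label{eq:upper}
g(S^*)\le g(A_0)+\rho\sum_{w\in W}c_w<g(A_0)+\rho\,(B-1-4\eps).
\end{align}

\emph{A supply of sets with ratio $\rho$.}
We claim that there are a number $c\ge1$ and pairwise disjoint sets $Q_1,\dots,Q_M$, each of size at most $K$, such that $g(Q_i)\ge\rho c$ for each $i$, and the union of any $j$ of them costs at most $jc+\eps$.

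If $\rho=\tau/(1+\eps)$, we take $c=1+\eps$ and the singletons from $\Top(H)$. Otherwise $\rho=g(A_w)/c_w$ for some $w\in W$. We take $c=c_w$ and $M$ heads, at distinct children of the parent of $w$, which witness that $w$ is crowded. They have the same signature, so each costs $c$ within its own subtree. All their other prefixes lie on the path from the root to the parent of $w$, which costs at most $\eps$.

Write $B-\eps=Jc+b$, where $J$ is an integer and $0\le b<c$. Since $\eps<B<K+1$, we have $0\le J\le K$. We next show that each $Q_i$ has a subset $Q_i'$ with
\begin{align}\label{eq:trunc}
\cost(Q_i')\le b\qquad\text{and}\qquad g(Q_i')\ge\rho\cdot\max(0,\,b-1-2\eps).
\end{align}
If $b\le1+2\eps$, we take $Q_i'=\emptyset$. This covers the case of singletons from $\Top(H)$.

Otherwise $Q_i$ is a head at some node $w'$. List its items in lexicographic order as $x_1,\dots,x_k$. Let $a_j=g(x_j\mid\{x_1,\dots,x_{j-1}\})$. Let $d_j$ be $1$ plus $\eps/K$ times the number of prefixes of $x_j$ that lie in the subtree rooted at $w'$ and are not prefixes of an earlier item. Then $\sum_jd_j=c$, $d_j\le1+\eps$, and $\sum_j(a_j-\rho d_j)\ge0$.

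Rotate the sequence cyclically so that it starts just after a position where the partial sum of $a_j-\rho d_j$ is smallest. All partial sums of the rotated sequence are then non-negative. Let $Q_i'$ be its longest initial segment in which the numbers $d_j$ add up to some $D\le b-\eps$. Since $c>b$, this segment is proper, and so $D>b-1-2\eps$. By submodularity, $g(Q_i')$ is at least the sum of its numbers $a_j$, which is at least $\rho D$. In lexicographic order, a prefix that $x_j$ shares with an earlier item is also a prefix of $x_{j-1}$. Hence $D$ accounts for all of $N(Q_i')$, except possibly for prefixes of the first item of the segment. So $\cost(Q_i')\le D+\eps\le b$, which proves~\eqref{eq:trunc}.

\emph{A better solution.}
Starting from $A_0$, we add $J$ times one of the sets $Q_i$, and finally one of the sets $Q_i'$. Whatever the choices, the cost never exceeds $\cost(A_0)+Jc+\eps+b=\beta$. The current set therefore stays in $\calR$ and has at most $K$ items, so we can make each choice by Lemma~\ref{lem:blockers}. The resulting set $T\in\calR$ satisfies $g(T)\ge(1-\delta)^{K+1}G$, where
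\[
G=g(A_0)+\rho Jc+\rho\cdot\max(0,\,b-1-2\eps)\ge g(A_0)+\rho\,(B-1-3\eps).
\]
As $A_0\setminus H\subseteq Y$, we have $g(A_0)\le K\tau\le2K\rho$. Thus $G\le2K\rho+\rho B\le4K\rho$, and
\[
G-g(T)\le\delta(K+1)G\le8K^2\delta\rho=\rho/K\le\eps\rho.
\]
Consequently $g(T)\ge g(A_0)+\rho(B-1-4\eps)$, and by~\eqref{eq:upper} we get $g(T)>g(S^*)$. Both sets contain $H$, so $v(T)>v(S^*)$. This contradicts the choice of $S^*$.
\end{proof}

\begin{theorem}\label{thm:det}
For hereditarily $p$-superseparable valuations and each $\eps\in(0,1)$, there is a deterministic, truthful and individually rational mechanism for \textsc{PublicProject} with ratio $1-\eps$. It computes the selected set and the payments in time $(pK)^{O(K^3)}\,n^2\,m^{1/\eps+O(1)}$.
\end{theorem}
\begin{proof}
We have already dealt with $K<1/\eps$. Otherwise we use Lemma~\ref{lem:vcg} with the range $\calR$ and $q\equiv1$. The functions $v$ and $v_{-i}$ are hereditarily $p$-superseparable, so by Lemma~\ref{lem:exact} we can find the set and the payments in $n+1$ runs of Algorithm~\ref{alg:det}. One evaluation of any of these functions takes $O(n)$ steps. The ratio and the running time follow from Lemmas~\ref{lem:range} and~\ref{lem:time}.
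\end{proof}

\subsection{A Black-Box Randomized Mechanism}

We now turn to truthfulness in expectation, in a more general setting. Let $\calF$ be any non-empty family of $K$-element subsets of $X$. The mechanism may select a member of $\calF$ or the empty set. The valuations need not be non-decreasing or submodular, and $\OPT=\max_{S\in\calF}v(S)$. For a function $b$ on the items we write $b(S)=\sum_{x\in S}b(x)$.

\begin{definition}[Solver]
A \emph{$\xi$-solver} for $v$ is a deterministic algorithm that, given any $b\colon X\to\reals_{\ge0}$, returns $S\in\calF$ with $v(S)+b(S)\ge(1-\xi)\max_{T\in\calF}\big(v(T)+b(T)\big)$.
\end{definition}

In other words, a solver is an approximation algorithm for the instance with one extra additive agent.

The mechanism draws a non-negative integer \emph{level} $\ell(x)$ for each item, independently, with $\Pr[\ell(x)\ge j]=m^{-j/K}$ for $j=0,1,\dots$. If some level is at least $2K$, it draws all of them again. This happens with probability at most $1/m\le1/2$. Let $\kappa=\eps/(2K^2)$, and for $S\in\calF$ let
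\[
q(S)=\frac1{1+\kappa\,(2K^2-\ell(S))}\in\Big[\frac1{1+\eps},\,1\Big].
\]
We choose this form of $q$ because it turns the maximization of $q(S)v(S)$ into the maximization of $v$ plus an additive function. The random levels ensure that the latter problem has few near-optimal solutions.

\begin{lemma}\label{lem:isolation}
Fix any $h\colon\calF\to\reals$, and let $u(S)=h(S)+\ell(S)$. The expected number of sets $S\in\calF$ with $u(S)>\max_{\calF}u-1$ is at most $2m$.
\end{lemma}
\begin{proof}
First consider independent levels, with no redrawing. Suppose that $u(S)>\max_{\calF}u-1$, and raise the level of each item of $S$ by one. Then $u(S)$ grows by $K$, while every other set of $\calF$ gains at most $K-1$. So $S$ becomes the unique maximizer. For a fixed $S$, this map on vectors of levels is injective, and it multiplies probabilities by $(m^{-1/K})^K=1/m$. Hence
\[
\Pr\big[u(S)>\textstyle\max_{\calF}u-1\big]\le m\cdot\Pr[\text{$S$ is the unique maximizer of $u$}].
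\]
The sum over all $S$ is at most $m$. Redrawing amounts to conditioning on an event of probability at least $1/2$, which at most doubles the expectation.
\end{proof}

Algorithm~\ref{alg:rand} lists these solutions by the partitioning method of Lawler~\cite{Lawler}. A \emph{cell} $\calF(I,E)$ consists of the sets of $\calF$ that contain $I$ and are disjoint from $E$.

\begin{algorithm}[t]
\small
\KwIn{the levels $\ell$, and a $\xi$-solver for $v$ with $\xi=\eps/(224K^3)$.}
call the solver with $b=0$, and let $V$ be the value of its answer; if $V=0$, return this answer\;
\For{$\lambda=jV/(8K^2)$, where $j=4K^2,\dots,16K^2$}{
  define $u(S)=v(S)/(\lambda\kappa)+\ell(S)$, and start a queue with the pair $(\emptyset,\emptyset)$\;
  \While{the queue is not empty}{
    remove a pair $(I,E)$ from the queue\;
    $T\leftarrow$ the answer of the solver for $b(x)=\lambda\kappa\,\ell(x)+5V\big(\mathbf 1[x\in I]+\mathbf 1[x\notin E]\big)$\;
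    \lIf{$I=E=\emptyset$}{$u_0\leftarrow u(T)$}
    \If{$T\in\calF(I,E)$ and $u(T)\ge u_0-1/2$}{
      record $T$, and write $T\setminus I=\{t_1,\dots,t_r\}$\;
      add the pairs $(I\cup\{t_1,\dots,t_{i-1}\},\,E\cup t_i)$, for $i=1,\dots,r$, to the queue\;
    }
  }
}
\Return{a recorded set $S$ with the highest value of $q(S)v(S)$}\;
\caption{Exact maximization of $q(S)v(S)$ with an approximate solver.}
\label{alg:rand}
\end{algorithm}

\begin{theorem}\label{thm:blackbox}
Let $\calF$ be a non-empty family of $K$-element sets, and let $\xi=\eps/(224K^3)$. Suppose that for all admissible reports we have $\xi$-solvers for $v$ and for each $v_{-i}$. Then there is an individually rational mechanism with ratio $1-\eps$ that is truthful in expectation. It selects a member of $\calF$ with probability at least $1-\eps$, and the empty set otherwise. In expectation, it makes $O(nmK^3)$ calls to the solvers and takes $\poly(n,m)$ further steps.
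\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:vcg} with the family $\calF$ and the numbers $q(S)$. The levels do not depend on the reports, and $q(S)\ge1-\eps$. So it suffices to show that Algorithm~\ref{alg:rand} always maximizes $q(S)v(S)$ and makes $O(mK^3)$ calls in expectation. We then run it for $v$ and for each $v_{-i}$, with the same levels.

We have $\OPT/2\le V\le\OPT$, so the case $V=0$ is trivial. Let $V>0$, let $S^*$ be a maximizer, and let $\lambda^*=q(S^*)v(S^*)\in[V/2,2V]$. For each $S\in\calF$:
\[
v(S)-\lambda^*\big(1+\kappa(2K^2-\ell(S))\big)\le0,
\]
with equality for $S^*$. Thus $S^*$ maximizes $v(S)+\lambda^*\kappa\,\ell(S)$. One of the values $\lambda$ tried by the algorithm satisfies $|\lambda-\lambda^*|\le V/(16K^2)\le\lambda/(8K^2)$. Since $0\le\ell(S)\le2K^2$ for all $S\in\calF$, for this $\lambda$ we have
\begin{align}\label{eq:near}
u(S^*)\ge\max_{\calF}u-1/4.
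\end{align}

Next, consider any $\lambda$ and a call for a non-empty cell $\calF(I,E)$. Every $S\in\calF$ has $0\le v(S)+\lambda\kappa\,\ell(S)\le4V$. The remaining part of $b(S)$ equals $5V(|I|+K)$ inside the cell and is smaller by at least $5V$ outside it. So the maximum of $v+b$ is at most $14KV$, and each set outside the cell falls short of it by at least $V$. The additive error of the solver is at most
\[
14KV\xi=\kappa V/8\le\lambda\kappa/4<V.
\]
Hence $T$ lies in the cell, and $u(T)$ is within $1/4$ of the maximum of $u$ over the cell. In particular, $\max_{\calF}u-1/4\le u_0\le\max_{\calF}u$.

All sets in $\calF$ have the same size. Therefore the cells added after recording $T$ partition $\calF(I,E)\setminus\{T\}$, and no set is recorded twice for one $\lambda$. Take the value $\lambda$ for which~\eqref{eq:near} holds. Whenever the current cell contains $S^*$, we have $u(T)\ge\max_{\calF}u-1/2\ge u_0-1/2$. So $T$ is recorded, and either $T=S^*$ or $S^*$ lies in one of the new, smaller cells. Thus $S^*$ is eventually recorded.

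Finally, fix one $\lambda$. The number of calls is at most $1$ plus $K$ times the number of recorded sets. Each recorded set has $u(T)\ge\max_{\calF}u-3/4$. Since $V$, and hence $\lambda$, does not depend on the levels, Lemma~\ref{lem:isolation} bounds the expected number of recorded sets by $2m$. There are $O(K^2)$ values of $\lambda$, which gives the stated bound.
\end{proof}

\begin{corollary}\label{cor:sep}
For $p$-superseparable valuations and each $\eps\in(0,1)$, there is an individually rational mechanism for \textsc{PublicProject} with ratio $1-\eps$ that is truthful in expectation and runs in expected time $(pK/\eps)^{O(K)}\poly(n,m)$.
\end{corollary}
\begin{proof}
Let $\calF$ consist of all $K$-element sets. Skowron~\cite[Theorem~1]{Skowron} proved that for a $p$-superseparable function, the best $K$-element subset of the $\lceil pK/\xi+K\rceil$ items with the highest individual values is a $(1-\xi)$-approximation. The functions $v+b$ and $v_{-i}+b$ are $p$-superseparable. So this algorithm provides the solvers for Theorem~\ref{thm:blackbox}.
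\end{proof}

\section{Lower Bounds for Universally Truthful Mechanisms}\label{sec:lower}

In this section we show that neither the exponent nor the assumption of heredity in Theorem~\ref{thm:det} can be avoided. Both bounds are unconditional, and hold already for one agent. A query bound for a universally truthful mechanism is understood to hold for each deterministic mechanism in its support.

Consider a deterministic truthful mechanism for one agent. Its \emph{menu} $\calM$ is the family of sets that it selects for at least one admissible report. By truthfulness, the payment depends only on the selected set, and the selected set maximizes the value minus the payment over $\calM$. Since $\calM$ is finite, any two payments differ by at most some number $\Pi$. Consequently, for each admissible $v$ the selected set $S$ satisfies
\begin{align}\label{eq:menu}
v(S)\ge\max_{T\in\calM}v(T)-\Pi.
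\end{align}

\begin{theorem}\label{thm:exponent}
Let $f$ be any function and let $c>0$. Suppose that a universally truthful mechanism for hereditarily $2$-superseparable valuations makes at most $f(K)\,m^c$ value queries and has ratio $\alpha$ for all $m$ and $K$. Then $\alpha\le e^{-1/c}$. In particular, the ratio $1-\eps$ requires $c\ge1/\eps-1$.
\end{theorem}
\begin{proof}
Let $Q=f(K)m^c$, and fix a deterministic mechanism from the support. We first prove the following claim: if $k\ge1$ and each set of $\calM$ meets $U\subseteq X$ in at most $k$ items, then at most $Q+1$ sets of size $k$ have the form $S\cap U$ with $S\in\calM$.

Let $h(j)=6mj-j^2$ and $\lambda>\Pi$. For a $k$-element set $T\subseteq U$ define
\[
v_0(S)=\lambda\,h(|S\cap U|),\qquad v_T(S)=v_0(S)+\lambda\cdot\mathbf 1[S\cap U=T].
\]
Let $v$ be one of these functions. Items outside $U$ do not affect it. For distinct $t,x\in U\setminus H$ we have $\lambda\le v(t\mid H)-v(t\mid H\cup x)\le3\lambda$, and for each $t\in U\setminus H$ we have $v(t\mid H)\ge4m\lambda$. So $v$ is non-decreasing and submodular. For $t\in U\setminus H$ the left-hand side of~\eqref{eq:her} is at most $v(t\mid H)+3m\lambda\le2v(t\mid H)$, and for other $t$ it is zero. Thus $v$ is admissible.

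Run the mechanism on $v_0$, and let $S_0$ be the selected set. If the claim fails, there is a $k$-element set $T=S\cap U$, with $S\in\calM$, that differs from $S_0\cap U$ and from the intersection of each query with $U$. On $v_T$ the mechanism gets the same answers, so it again selects $S_0$. But $v_T(S_0)\le\lambda h(k)$, while $v_T(S)=\lambda h(k)+\lambda$. This contradicts~\eqref{eq:menu} and proves the claim.

Now fix $K$ and let $j=\lfloor Ke^{-1/c}\rfloor+1$. We show that $\alpha\le j/K$, and for this we may assume that $j<K$. Let $m\to\infty$ and $\gamma=1/\ln m$. Put $U_K=X$. For $k=K,\dots,j+1$, obtain $U_{k-1}$ by keeping each item of $U_k$ independently with probability $(\gamma/(Q+1))^{1/k}$.

Suppose that each set of $\calM$ meets $U_k$ in at most $k$ items. By the claim and the union bound, with probability at least $1-\gamma$ each set of $\calM$ meets $U_{k-1}$ in at most $k-1$ items. So with probability at least $1-K\gamma$, each set of $\calM$ meets $U_j$ in at most $j$ items. On the additive valuation $S\mapsto|S\cap U_j|$, the expected welfare is therefore at most $j+o(1)$. The distribution of $U_j$ does not depend on the chosen deterministic mechanism, so the same bound holds for the randomized one.

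On the other hand, each item lies in $U_j$ independently with probability $(\gamma/(Q+1))^{s}$, where
\[
s=\sum_{k=j+1}^K\frac1k\le\ln\frac Kj<\frac1c.
\]
Hence $\E|U_j|\to\infty$, and the expected optimum is $K-o(1)$. We get $\alpha\le j/K\le e^{-1/c}+1/K$ for each $K$, so $\alpha\le e^{-1/c}$. Finally, $1-\eps\le e^{-1/c}$ implies $1/c\le-\ln(1-\eps)\le\eps/(1-\eps)$.
\end{proof}

Without heredity, one very valuable item can hide a hard submodular function on the remaining items.

\begin{theorem}\label{thm:plain}
Fix $K$ and $c>0$. Suppose that a universally truthful mechanism for $2$-superseparable valuations makes $O(m^c)$ value queries and has ratio $\alpha$ for this $K$ and all $m$. Then $\alpha\le(c+1)/K$.
\end{theorem}
\begin{proof}
Let $Q=O(m^c)$ bound the number of queries. Fix a deterministic mechanism from the support and an item $z$. For $A\subseteq X\setminus z$, let $d_0(A)=2^{-|A|}\cdot\mathbf 1[|A|\le K]$. For a non-empty $T\subseteq X\setminus z$, let $d_T(A)=d_0(A)\cdot\mathbf 1[T\not\subseteq A]$. For each $d$ among these functions define
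\[
v_d(S)=\begin{cases}|S|&\text{if }z\notin S,\\ m+1-d(S\setminus z)&\text{if }z\in S.\end{cases}
\]
Adding a new item to $A$ at least halves $d(A)$. Hence $d(A)+d(A\cup\{x,y\})\ge d(A\cup x)+d(A\cup y)$ for distinct $x,y\notin A\cup z$. Further, the marginal value of a new item $x\ne z$ is $1$ without $z$, and lies in $[0,1]$ with $z$. It follows that $v_d$ is non-decreasing and submodular.

We check~\eqref{eq:sep} for $p=2$. If $z\notin S$, the items of $S$ contribute $|S|=v_d(S)$ to the left-hand side, the item $z$ contributes at most $v_d(S)$, and the other items contribute zero. If $z\in S$, the left-hand side is at most $\sum_xv_d(x)=2m-1\le2v_d(S)$.

Take $\lambda>2^K\Pi$, run the mechanism on $\lambda v_{d_0}$, and let $S_0$ be the selected set. Each query distinguishes $v_{d_0}$ from $v_{d_T}$ for at most $2^K$ sets $T$, and $S_0$ has at most $2^K$ subsets. Suppose that more than $2^K(Q+1)$ sets of $\calM$ contain $z$. Then one of them is $T\cup z$, where $z\notin T$, $T\not\subseteq S_0$, and no query distinguishes $v_{d_T}$ from $v_{d_0}$. On $\lambda v_{d_T}$ the mechanism again selects $S_0$. However, $v_{d_T}(S_0)\le m+1-2^{-K}$ and $v_{d_T}(T\cup z)=m+1$, which contradicts~\eqref{eq:menu}. Summing over $z$, we obtain $|\calM|\le1+2^Km(Q+1)=O(m^{c+1})$.

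Let $U$ be a uniformly random $K$-element set, and let $j=\lfloor c\rfloor+2$. The probability that some set of $\calM$ meets $U$ in at least $j$ items is at most $|\calM|\,2^K(K/m)^j=o(1)$. Thus on the valuation $S\mapsto|S\cap U|$ each mechanism in the support has expected welfare at most $c+1+o(1)$, while the optimum is $K$.
\end{proof}

For an integer $c\le K$, VCG over the sets of at most $c$ items has ratio $c/K$ and makes $O(m^c)$ queries per agent. So Theorem~\ref{thm:plain} is tight up to an additive $1/K$.

\section{Applications of the Mechanisms}\label{sec:applications}

\subsection{Item Selection and Covering Problems}

In the OWA-based model of item selection~\cite{SFL}, each agent assigns non-negative utilities to the items. Her value for $S$ is $\sum_j\lambda_jz_j$, where $z_1\ge z_2\ge\dots$ are her utilities for the items of $S$. If $\lambda_1\ge\lambda_2\ge\dots\ge0$, this valuation is non-decreasing and submodular~\cite{SFL}. The vectors $(1,0,0,\dots)$ and $(1,1/2,1/3,\dots)$ give the objectives of the Chamberlin--Courant rule and of Proportional Approval Voting.

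In the strategic version of \textsc{MaxWeightCover}, the items are sets, and each agent values a collection of sets by her own non-negative weights on the covered elements. An element that lies in at most $p$ sets contributes a valuation that depends on at most $p$ items. Example~\ref{ex:junta} and Theorem~\ref{thm:det} give the following.

\begin{corollary}
There are deterministic truthful FPT approximation schemes with payments, for the parameter $(K,p)$, for selecting at most $K$ items in the following settings:
\begin{enumerate}
\item the OWA-based model with non-negative, non-increasing vectors, if each agent has positive utility for at most $p$ items;
\item \textsc{MaxWeightCover}, if each element lies in at most $p$ sets.
\end{enumerate}
\end{corollary}

In the first setting the items that an agent cares about, her utilities and her OWA vector may all be private. Only the bound $p$ must be known.

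\subsection{Matching Problems}

Suppose that the items are facilities. Each agent has her own clients and her own capacity at each facility. She values $S$ by the maximum weight of an assignment of her clients to $S$ that respects these capacities. If each client is adjacent to at most $p$ facilities, such a valuation is $p$-superseparable~\cite[Section~4.2]{Skowron}. Corollary~\ref{cor:sep} then gives an efficient scheme that is truthful in expectation and runs in expected FPT time.

\subsection{Packing Problems}

Theorem~\ref{thm:blackbox} is also useful for large $K$, since the number of calls and $1/\xi$ are both polynomial. As an illustration, consider a downward closed family of vectors $y\in\{0,1\}^d$ with a deterministic FPTAS for non-negative linear objectives. Let the valuations be non-negative and linear. Represent $y$ by the set $\{(j,y_j):1\le j\le d\}$, so that $K=d$ and $m=2d$.

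Then $v+b$ is a non-negative constant plus a linear function of $y$. We get a solver by replacing the negative coefficients with zero, running the FPTAS, and setting the corresponding coordinates of its answer to zero. Theorem~\ref{thm:blackbox} yields an FPTAS that is truthful in expectation and runs in expected polynomial time. This is the main theorem of Dughmi and Roughgarden~\cite{DR}. Our reduction needs neither linearity nor downward closure, as long as a solver is available and selecting nothing is allowed.

\section{Conclusions}

We have determined when FPT approximation schemes for superseparable submodular functions can be made truthful. For hereditarily $p$-superseparable valuations this is possible deterministically, and the optimal exponent of $m$ in the value oracle model is $1/\eps\pm O(1)$ for $p\ge2$. For general $p$-superseparable valuations with $p\ge2$, universally truthful mechanisms with FPT many queries achieve no constant ratio. With truthfulness in expectation, both classes admit efficient schemes, by a reduction that applies well beyond submodular functions.

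Several questions remain open. We have not tried to optimize the factor $(pK)^{O(K^3)}$. The valuations in Theorem~\ref{thm:exponent} depend on many items, so a smaller exponent might be possible for explicitly given valuations as in Example~\ref{ex:junta}. Finally, our mechanisms may select fewer than $K$ items, and they approximate only the welfare. It would be interesting to find a truthful counterpart of Skowron's scheme for minimizing $v(X)-v(S)$.

\begin{thebibliography}{99}
\small

\bibitem{BKL} A.~Badanidiyuru, R.~Kleinberg, and H.~Lee. Approximating low-dimensional coverage problems. In \emph{Proceedings of SoCG}, 2012.

\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem{BSS} D.~Buchfuhrer, M.~Schapira, and Y.~Singer. Computation and incentives in combinatorial public projects. In \emph{Proceedings of EC}, 2010.

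\bibitem{CGW} P.~Cervenjak, J.~Gan, and A.~Wirth. Fast parallel algorithms for submodular $p$-superseparable maximization. arXiv:2311.13123, 2023.

\bibitem{Dobzinski} S.~Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In \emph{Proceedings of STOC}, 2011.

\bibitem{DD} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{Proceedings of FOCS}, 2009.

\bibitem{DN} S.~Dobzinski and N.~Nisan. Mechanisms for multi-unit auctions. \emph{Journal of Artificial Intelligence Research}, 37, 2010.

\bibitem{Dughmi} S.~Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. In \emph{Proceedings of EC}, 2011.

\bibitem{DR} S.~Dughmi and T.~Roughgarden. Black-box randomized reductions in algorithmic mechanism design. \emph{SIAM Journal on Computing}, 43(1), 2014.

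\bibitem{DV} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. In \emph{Proceedings of FOCS}, 2011.

\bibitem{Gupta} S.~Gupta, P.~Jain, S.~Saha, S.~Saurabh, and A.~Upasana. More efforts towards fixed-parameter approximability of multiwinner rules. arXiv:2505.12699, 2025.

\bibitem{Jain} P.~Jain, L.~Kanesh, F.~Panolan, S.~Saha, A.~Sahu, S.~Saurabh, and A.~Upasana. Parameterized approximation scheme for biclique-free Max $k$-Weight SAT and Max Coverage. In \emph{Proceedings of SODA}, 2023.

\bibitem{Kundu} M.~Kundu, S.~Saha, S.~Saurabh, and A.~Upasana. Fixed budget vs.\ covering target: The partial set cover boundary for bounded VC-dimension. arXiv:2608.03801, 2026.

\bibitem{Lawler} E.~L. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. \emph{Management Science}, 18(7), 1972.

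\bibitem{Manurangsi} P.~Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In \emph{Proceedings of SODA}, 2020.

\bibitem{Marx} D.~Marx. Parameterized complexity and approximation algorithms. \emph{The Computer Journal}, 51(1), 2008.

\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14, 1978.

\bibitem{NR} N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 2007.

\bibitem{PSS} C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of being truthful. In \emph{Proceedings of FOCS}, 2008.

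\bibitem{Sellier} F.~Sellier. Parameterized matroid-constrained maximum coverage. In \emph{Proceedings of ESA}, 2023.

\bibitem{Skowron} P.~Skowron. FPT approximation schemes for maximizing submodular functions. \emph{Information and Computation}, 257, 2017. arXiv:1510.00215.

\bibitem{SF} P.~Skowron and P.~Faliszewski. Chamberlin--Courant rule with approval ballots: Approximating the MaxCover problem with bounded frequencies in FPT time. \emph{Journal of Artificial Intelligence Research}, 60, 2017.

\bibitem{SFL} P.~Skowron, P.~Faliszewski, and J.~Lang. Finding a collective set of items: From proportional multirepresentation to group recommendation. \emph{Artificial Intelligence}, 241, 2016.

\end{thebibliography}

\end{document}
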